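\documentclass[aps,reprint,onecolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\Do}[1]{\mathrm{do}(#1)}
\newcommand{\eye}{\mathbbm{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\overline{\operatorname{tr}}\,}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\TM}{\mathsf{M}}

\begin{document}

\title{Uncomputable Quantum Bounds in the Instrumental Scenario\\ with a Binary Treatment and a Trit or Qubit Outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the instrumental scenario with a binary treatment and a binary outcome, the classical observational-interventional data are completely characterized, and quantum bounds can be computed. We show that the latter fails for every larger outcome system. Keep the treatment binary, allow arbitrarily many values of the instrument, and let the outcome be a three-valued variable or a trusted qubit. Then no algorithm approximates the supremum of a given linear expression over finite-dimensional quantum models, and no computable hierarchy of upper bounds always converges to it. This holds with or without interventional data. It follows that Tsirelson's problem has a negative answer in a Bell scenario where one party has just two three-outcome measurements and the other has only binary ones. The proof compresses the games of $\mathrm{MIP}^*=\mathrm{RE}$ into the spectra of linear combinations of three operators. We also show that, with a trusted qubit, a binary instrument reveals non-classicality without any intervention.
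\end{abstract}

\maketitle

\section{Introduction}

A Bell inequality comes with two numbers, its classical bound and its quantum bound. The first detects non-classical behavior. The second tells us what a causal hypothesis still implies when its hidden common causes may be quantum. In the instrumental scenario, an instrument $X$ influences a treatment $A$, which influences an outcome $B$, while a latent source affects both $A$ and $B$. Entanglement violates the classical tests of this structure \cite{chaves2018,himbeeck2019} and the classical bounds on the causal effect of $A$ on $B$ \cite{balke1997,janzing2002,gachechiladze2020}. One would therefore like to know the quantum constraints that replace them.

Poderini \emph{et al.} \cite{poderini2024} unified such tests and bounds as hybrid inequalities, which combine observational and interventional data. For binary $A$ and $B$, and any number of values of $X$, they found all the classical inequalities and their quantum violation. For a trusted quantum outcome, as in remote state preparation, they gave a semidefinite program that decides classicality. The approach has since been extended to other networks and other kinds of intervention \cite{lauand2024,zamora2026}. On the quantum side, the case of two binary measurements at $B$ is understood \cite{masanes2006,ramanathan2026}. Beyond it, the general tools are hierarchies of outer approximations, both for classical outcomes \cite{npa2008,pna2010} and for quantum ones \cite{sainz2020,hoban2022}.

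Quantum bounds of general Bell inequalities are uncomputable, by the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{ji2020}. Undecidability persists with a constant number of questions and long answers \cite{natarajan2023}, and with three answers and many questions \cite{harris2024}. Exact membership in the quantum set is undecidable in a fixed but large scenario \cite{fu2021}. Small measurement scenarios also capture Tsirelson's problem if trusted systems of unbounded dimension are added \cite{fritz2012}. None of these results applies to a binary treatment with a small outcome. There the device at $B$ receives one bit and returns, say, one trit or one qubit, however large the inequality is. Every measurement at $A$ is binary as well. So there is no room at $B$ for the questions and answers of a game, and one might expect the problem to be tractable.

Here we show that it is not. With a binary treatment and an unrestricted number of instrument values, quantum bounds are computable for a binary classical outcome and uncomputable for every larger outcome, classical or quantum. This includes the qubit steering scenario of Ref.~\cite{poderini2024}. Without the bit sent from $A$ to $B$, quantum steering bounds are given by a single semidefinite program \cite{hjw1993}.

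The idea is that many binary measurements at $A$ can probe the spectrum of any linear combination of the few operators at $B$. Three operators already hold an arbitrary game in such spectra. Two of them label the question-answer pairs by points on a parabola, and the third is a projection that encodes the strategy. A line meets the parabola in at most two points, so a suitable linear combination isolates any chosen pair of labels.

Section~\ref{sec:scenario} fixes the setting. Section~\ref{sec:bounds} states the main theorem and relates hybrid inequalities to spectra. Section~\ref{sec:games} encodes games and completes the proof for classical outcomes. Section~\ref{sec:steering} treats the qubit, and answers a question left open in Ref.~\cite{poderini2024} about binary instruments. Section~\ref{sec:discussion} lists what remains open.

\section{Instrumental scenario and hybrid inequalities}
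\label{sec:scenario}

The causal structure is $X\to A\to B$, with a latent source $\Lambda$ pointing to $A$ and $B$. We write $l=|X|$ and $m=|A|$. The outcome is described by a matrix algebra $\cO$. For an $n$-valued variable, $\cO=\C^n$ is the algebra of diagonal matrices. For a trusted $n$-level quantum system, $\cO=M_n$.

A quantum model consists of a finite-dimensional bipartite state $\rho_\Lambda$, POVMs $\{M_{a|x}\}_a$ on its first part, and channels $\mathcal{E}_a$ from its second part to the outcome system. Its observational and interventional data are
\begin{equation}
\sigma_{a|x}=\mathcal{E}_a\big(\tr_A[(M_{a|x}\otimes\eye)\rho_\Lambda]\big),\qquad
\sigma_{\Do{a}}=\mathcal{E}_a(\tr_A\rho_\Lambda).
\end{equation}
For $\cO=\C^n$, the diagonal entries of these matrices are $p(a,b|x)$ and $p(b|\Do{a})$. For $\cO=M_n$, the matrices form the extended assemblage of Ref.~\cite{poderini2024}.

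A \emph{hybrid functional} is an expression
\begin{equation}
I=\sum_{a,x}\tr(W_{a,x}\sigma_{a|x})+\sum_a\tr(V_a\sigma_{\Do{a}})
\end{equation}
with Hermitian $W_{a,x},V_a\in\cO$. We always take their entries to have rational real and imaginary parts. Constants can be absorbed into $V_0$. The functional is \emph{observational} if all $V_a$ vanish. Its \emph{quantum bound} $\beta(I)$ is its supremum over all quantum models.

Interventions can be traded for extra settings, in the manner of the dummy input of Ref.~\cite{himbeeck2019}.

\begin{prop}
\label{prop:obs}
Let $m=2$. From a hybrid functional $I$ with $l$ settings one can compute an observational functional $I'$ with $l+2$ settings and $\beta(I')=\beta(I)$.
\end{prop}

\begin{proof}
Add settings $x_0,x_1$ and take a rational $c\ge\max_a\|V_a\|$. Replace $\tr(V_a\sigma_{\Do{a}})$ by
\begin{equation*}
\tr(V_a\sigma_{a|x_a})-c\tr\sigma_{1-a|x_a}.
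\end{equation*}
The matrix $\sigma_{\Do{a}}-\sigma_{a|x_a}$ is positive and has trace $\tr\sigma_{1-a|x_a}$. Hence the new term never exceeds the old one. They are equal when the setting $x_a$ always produces the value $a$, and any model can be extended by such settings.
\end{proof}

\section{Quantum bounds for a binary treatment}
\label{sec:bounds}

In the following, $m$ and $\cO$ are fixed, while $l$ is part of the input.

\begin{theorem}
\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For $m=2$ and $\cO=\C^2$, the bound $\beta(I)$ is an algebraic number that can be computed from $I$.
\item[(b)] Let $m\ge2$, and let $\cO=\C^n$ with $n\ge3$ or $\cO=M_n$ with $n\ge2$. No algorithm, given $I$, lists a sequence of rational numbers with infimum $\beta(I)$. In particular, no algorithm approximates $\beta(I)$ to a requested precision. This remains true for observational functionals.
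\end{enumerate}
\end{theorem}

Part (a) is a standard consequence of Jordan's lemma, recalled in Appendix~\ref{app:jordan}. Part (b) is the new statement. It rests on the following reduction, proved in Secs.~\ref{sec:games} and \ref{sec:steering}. Turing machines are always run on the empty input.

\begin{prop}
\label{prop:reduction}
Let $m=2$ and $\cO\in\{\C^3,M_2\}$. From a Turing machine $\TM$ and $\lambda\in\mathbb{N}^4$ one can compute a hybrid functional $I_{\TM,\lambda}$ with the following properties. If $\TM$ halts, then $\beta(I_{\TM,\lambda})\ge 9/10$ for every $\lambda$. If $\TM$ does not halt, then $\beta(I_{\TM,\lambda})\le 2/5$ for some $\lambda$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
First let $m=2$ and $\cO\in\{\C^3,M_2\}$. Suppose the algorithm exists for observational functionals. Run it in parallel on all the functionals $I'_{\TM,\lambda}$ given by Propositions~\ref{prop:obs} and \ref{prop:reduction}. It outputs a number below $1/2$ if and only if $\TM$ does not halt. This enumerates the non-halting machines, which is impossible.

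For $n\ge3$, measuring in the standard basis and merging outcomes gives a channel from the outcome system onto a trit. This channel has a channel as a right inverse. Composing a trit functional with it therefore preserves $\beta$.

For $m>2$, put $W_{a,x}=-c\eye$ for $a\ge2$, where $c\ge\max_x\|W_{0,x}\|$. Replacing every value $a\ge2$ by $0$ in a model cannot lower the functional, so $\beta$ is again unchanged.
\end{proof}

\subsection{Consequences}

Let $\fB=\cO*\cO$ be the universal unital $C^*$-algebra generated by two unital copies $\iota_0(\cO)$ and $\iota_1(\cO)$, one for each treatment. A \emph{commuting-operator model} consists of a unit vector in an arbitrary Hilbert space, a representation $\pi$ of $\fB$, and projective measurements $\{M_{a|x}\}_a$ commuting with $\pi(\fB)$. Its data are defined by $\tr(u\sigma_{a|x})=\langle M_{a|x}\,\pi(\iota_a(u))\rangle$.

\begin{cor}
\label{cor}
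Let $m=2$ and $\cO\in\{\C^3,M_2\}$.
\begin{enumerate}
\item[(i)] For some finite $l$, a commuting-operator model exceeds the quantum bound of an observational functional.
\item[(ii)] No computable function of $I$ bounds the dimension needed to come within $1/10$ of $\beta(I)$.
\item[(iii)] For $\cO=\C^3$, let $\mathrm{ACE}=\max_b|p(b|\Do{0})-p(b|\Do{1})|$. Given a rational affine function $f$ of $p(a,b|x)$, it is undecidable whether the causal bound $\mathrm{ACE}\ge f$ holds in all quantum models.
\end{enumerate}
\end{cor}

\begin{proof}
(i) The supremum over commuting-operator models is at least $\beta$, by dilation. The hierarchy of Refs.~\cite{npa2008,pna2010} gives computable upper bounds that converge to it. If it always equaled $\beta$, Theorem~\ref{thm:main}(b) would fail.

(ii) In a fixed dimension the optimum is computable by quantifier elimination. A computable dimension bound would thus separate $\beta\le2/5$ from $\beta\ge9/10$, and Proposition~\ref{prop:reduction} would enumerate the non-halting machines.

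(iii) Take $f=10I'_{\TM,\lambda}-5$. Since $0\le\mathrm{ACE}\le1$, one of these bounds is valid if and only if $\TM$ does not halt.
\end{proof}

For a classical outcome, $p(a,b|x)$ is the entry $p^{\mathrm{Bell}}(a,b|x,y=a)$ of a Bell experiment \cite{himbeeck2019}. So (i) gives a negative answer to Tsirelson's problem in a Bell scenario with two ternary measurements on one side and finitely many binary measurements on the other.

\subsection{From spectra to hybrid inequalities}

From now on $m=2$ and $\cO\in\{\C^3,M_2\}$. Define the real vector space
\begin{equation}
\cL=\{\iota_0(u)+\iota_1(v):\ u,v\in\cO\text{ Hermitian}\}\subset\fB .
\end{equation}
It is spanned by a finite set $\Sigma$ of symmetries, that is, self-adjoint unitaries, which also generate $\fB$. For the trit we take $\eye$ and the elements $2P-\eye$, with $P$ a minimal projection of either copy of $\C^3$. For the qubit we take $\eye$ and the two copies of the Pauli matrices.

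\begin{lemma}
\label{lem:value}
From $L_0,\dots,L_l\in\cL$ with rational coefficients one can compute a hybrid functional $I$ with
\begin{equation}
\label{eq:value}
\beta(I)=\sup_{\pi,\rho}\Big\{\tr[\rho\,\pi(L_0)]+\sum_{x=1}^l\big\|\sqrt\rho\,\pi(L_x)\sqrt\rho\big\|_1\Big\}.
\end{equation}
Here $\pi$ ranges over the finite-dimensional unital representations of $\fB$, and $\rho$ over density matrices.
\end{lemma}

\begin{proof}
For $L=\iota_0(u)+\iota_1(v)$, put
\begin{align*}
\langle L\rangle&=\tr(u\sigma_{\Do{0}})+\tr(v\sigma_{\Do{1}}),\\
\langle L\rangle_x&=\tr(u\sigma_{0|x})+\tr[v(\sigma_{\Do{1}}-\sigma_{1|x})],
\end{align*}
and let $I=\langle L_0\rangle+\sum_x(2\langle L_x\rangle_x-\langle L_x\rangle)$.

Given a model, take Stinespring dilations of the two unital maps $\mathcal{E}_a^*$ on $\cO$. Pad the two dilation spaces to equal dimension and identify them so that the two isometries coincide. We may then assume $\mathcal{E}_a^*=\pi\circ\iota_a$ for a representation $\pi$.

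Let $\rho$ be the state sent to $B$, and let $\rho_x$ be its subnormalized state for $a=0$ at setting $x$. Then $\langle L\rangle=\tr[\rho\,\pi(L)]$ and $\langle L\rangle_x=\tr[\rho_x\pi(L)]$. Since $0\le\rho_x\le\rho$, we have $2\rho_x-\rho=\sqrt\rho\,A_x\sqrt\rho$ with $-\eye\le A_x\le\eye$. Conversely, all such $\pi,\rho,A_x$ arise from measurements on a purification of $\rho$. Maximizing over each $A_x$ gives Eq.~\eqref{eq:value}.
\end{proof}

Splitting a Hermitian matrix $L$ into its positive and negative parts shows that
\begin{equation}
\label{eq:abs}
\|\sqrt\rho\,L\sqrt\rho\|_1\le\tr(\rho|L|),
\end{equation}
with equality for maximally mixed $\rho$. For a symmetry $S$, near equality forces near commutation:
\begin{equation}
\label{eq:comm}
\|[S,\sqrt\rho]\|_2^2\le4\big(1-\|\sqrt\rho\,S\sqrt\rho\|_1\big).
\end{equation}
To see this, put $r=\sqrt\rho$ and write $\|rSr\|_1=\tr(S'rSr)$ for a symmetry $S'$. The form $(Y,Y')\mapsto\tr(Y^*rY'r)$ is positive semidefinite, and $\tr(S'rS'r)\le1$. By the Cauchy--Schwarz inequality, $\|rSr\|_1^2\le\tr(SrSr)=1-\frac12\|[S,r]\|_2^2$, which implies Eq.~\eqref{eq:comm}.

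Equation~\eqref{eq:value} seems to reach only convex functions of the elements of $\cL$. In fact it reaches all continuous ones. Call $F\in\fB$ \emph{spectral} if it is given as a finite sum $\sum_k\varphi_k(L_k)$, where $L_k\in\cL$ and each $\varphi_k$ is a continuous, piecewise polynomial real function. The numbers that specify $F$ are required to be algebraic.

\begin{lemma}
\label{lem:cone}
From a spectral element $F$ and a rational $\delta>0$ one can compute $L_0,\dots,L_l\in\cL$, with rational coefficients, such that $\|F-L_0-\sum_{x\ge1}|L_x|\,\|\le\delta$.
\end{lemma}

\begin{proof}
By Weierstrass approximation, it suffices to treat $F=\varphi(L)$ with $\varphi$ a polynomial. Choose $c\ge0$ so that $\varphi(z)+cz^2$ is convex on an interval containing the spectrum of $L$. Write $L=\sum_ic_iS_i$ with $c_i\ge0$ and $S_i\in\pm\Sigma$. Because $S_i^2=\eye$,
\begin{equation}
-L^2=-\Big(\sum_ic_i\Big)^2\eye+\sum_{i<j}c_ic_j(S_i-S_j)^2 .
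\end{equation}
Thus $\varphi(L)=[\varphi(L)+cL^2]-cL^2$ is a sum of convex functions of elements of $\cL$.

A piecewise linear interpolant of a convex function is an affine function plus a sum of terms $b_k|z-z_k|$ with $b_k\ge0$. Substituting fine enough interpolants gives the required form. Finally, round the coefficients. The rounding error can be bounded effectively, by approximating $|z|$ with a polynomial.
\end{proof}

Spectra also determine compressions to an eigenspace. The next lemma is an exact form of first-order degenerate perturbation theory, proved in Appendix~\ref{app:compress}.

\begin{lemma}
\label{lem:compress}
From a finite set $\Xi\subset\mathbb{Q}$, a point $\xi\in\Xi$ and an integer $k\ge1$, one can compute a rational polynomial $\varphi$ with the following property. Let $Y$ be a self-adjoint element of a unital $C^*$-algebra, with spectrum in $\Xi$, and let $\Pi$ be its spectral projection at $\xi$. Then, for every $Y'$, the coefficient of $t^k$ in $\varphi(Y+tY')$ is $(\Pi Y'\Pi)^k$.
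\end{lemma}

By interpolation, each coefficient of a polynomial is a rational linear combination of its values at finitely many rational points. We use this repeatedly. In particular,
\begin{equation}
\label{eq:compress}
(PLP)^k\ \text{is spectral for every projection }P\in\cL,\text{ every }L\in\cL\text{ and every }k\ge1,
\end{equation}
provided $P$ and $L$ have algebraic coefficients.

\section{Nonlocal games in three operators}
\label{sec:games}

Consider a two-player game. Let the index $s$ run over the disjoint union of the two players' question sets, which has size $q$. Number the question-answer pairs $i=(s,c)$ from $1$ to $N$. For $i=(s,c)$ and $j=(s',c')$, let $g_{ij}$ be the probability that the first player is asked $s$ and the second $s'$ if the answers $c,c'$ then win, and let $g_{ij}=0$ otherwise. We write $\ntr$ for the normalized matrix trace.

\begin{theorem}[Ji, Natarajan, Vidick, Wright and Yuen \cite{ji2020}]
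\label{thm:mip}
From a Turing machine $\TM$ one can compute a game, with rational $g_{ij}$, that has the following properties. If $\TM$ halts, there are projective measurements $\{R_{(s,c)}\}_c$ on some $\C^d$ with $\sum_{ij}g_{ij}\ntr(R_iR_j)=1$. Otherwise, no finite-dimensional entangled strategy wins with probability above $1/2$.
\end{theorem}

The perfect strategies of Ref.~\cite{ji2020} are projective and consistent, so their projections commute with the reduced state. Restricting to an eigenspace of that state gives the tracial form stated here; see also Ref.~\cite{mousavi2022}.

Fix $\TM$ and its game, and put $\delta=1/20$. Call a tracial state $\tau$ on a unital $C^*$-algebra \emph{sound} if
\begin{equation}
\label{eq:sound}
\sum_{ij}g_{ij}\,\tau(DT_iDT_j)\le\tfrac12\,\tau(D^2)
\end{equation}
for all elements $D\ge0$ and $T_i\ge0$ such that $\sum_cT_{(s,c)}\le\eye$ for every $s$. The sound tracial states form a weak-$*$ compact set. The next lemma adapts the known passage from perfect correlations to traces \cite{paulsen2016,kim2018}.

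\begin{lemma}
\label{lem:limit}
Suppose $\TM$ does not halt. Let $\pi_k$ be finite-dimensional representations of $\fB$, and let $\rho_k$ be density matrices with $\|[\pi_k(S),\sqrt{\rho_k}]\|_2\to0$ for all $S\in\Sigma$. Then a subsequence of the states $y\mapsto\tr[\rho_k\pi_k(y)]$ converges to a sound tracial state.
\end{lemma}

\begin{proof}
Since $\fB$ is separable, a subsequence converges to a state $\tau$. Write $r=\sqrt{\rho_k}$ and omit $\pi_k$. The elements $y$ with $\|[y,r]\|_2\to0$ form a closed subalgebra containing $\Sigma$, which must be all of $\fB$. Hence $\tr(ryrz)\to\tau(yz)$. The left side is symmetric in $y$ and $z$, so $\tau$ is tracial.

Given $D$ and $T_i$, regard the Hermitian matrix $\Psi=D^{1/2}rD^{1/2}$ as an unnormalized bipartite vector. Let the first player use the effects $T_i$ and the second their transposes. Completing these effects to POVMs can only raise the winning probability. Theorem~\ref{thm:mip} therefore gives
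\begin{equation*}
\sum_{ij}g_{ij}\tr(\Psi T_i\Psi T_j)\le\tfrac12\tr\Psi^2 .
\end{equation*}
The limit of this inequality is Eq.~\eqref{eq:sound}.
\end{proof}

We need two more elementary facts. First, a tracial state $\tau$ is faithful on the image of its GNS representation. So a positive element with $\tau(Z)=0$ vanishes in that representation.

Second, there is a \emph{penalty principle}. Let $f$ and $z\ge0$ be continuous functions on a compact space, with $f<c$ wherever $z=0$. Then $f-\lambda z<c$ everywhere for all large $\lambda$. Indeed, $z$ is bounded away from zero on the compact set where $f\ge c$.

\subsection{The parabola encoding}

Let $\fT$ be the universal unital $C^*$-algebra generated by three self-adjoint contractions $H_1,H_2,H_3$. Let $\cP\subset\fT$ be the rational span of the powers $(\alpha\cdot H)^k$, with $\alpha\in\mathbb{Q}^3$ and $k\ge0$. The trace of an element of $\cP$ depends only on the spectral distributions of linear combinations of the $H_j$.

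\begin{prop}
\label{prop:three}
From $\TM$ one can compute $G_0,Z_1,Z_2\in\cP$ such that $G=G_0-\lambda_1Z_1-\lambda_2Z_2$ has the following properties.
\begin{enumerate}
\item[(a)] If $\TM$ halts, there are matrices $0\le h_1,h_2,h_3\le\eye/3$ with $\ntr G(h)=1$ for all $\lambda_1,\lambda_2$.
\item[(b)] For some $\lambda_1,\lambda_2\in\mathbb{N}$, every sound tracial state on $\fT$ has $\tau(G)<\delta$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $\nu_i=i/(3N)$, $\chi(z)=\prod_{i=1}^N(z-\nu_i)$ and $K=3H_3$. There is $Z_1\in\cP$ such that every tracial state satisfies
\begin{equation}
\tau(Z_1)=\tau\big(\chi(H_1)^2\big)+\tau\big((H_2-H_1^2)^2\big)+\tau\big((K^2-K)^2\big)\ge0 .
\end{equation}
Indeed, the only mixed term on the right is a multiple of $\tau(H_1^2H_2)$, which is one third of the coefficient of $t$ in $\tau((H_1+tH_2)^3)$.

Suppose $\tau(Z_1)=0$, and work in the GNS representation. There $K$ is a projection, $H_2=H_1^2$, and $H_1=\sum_i\nu_i\Pi_i$ for orthogonal projections $\Pi_i$ that sum to $\eye$. Define
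\begin{equation}
E_i=K\Pi_iK,\qquad w_{ij}=\tau(E_iE_j)=\tau(\Pi_iK\Pi_jK).
\end{equation}
For any $i$ and $j$,
\begin{equation}
H_2-(\nu_i+\nu_j)H_1=-\nu_i\nu_j\eye+\sum_k(\nu_k-\nu_i)(\nu_k-\nu_j)\Pi_k .
\end{equation}
The spectral projection of this operator at $-\nu_i\nu_j$ is $\Pi_i+\Pi_j$ if $i\ne j$, and $\Pi_i$ if $i=j$. Apply Lemma~\ref{lem:compress} to it, with $Y'=K$ and exponent $2$. This gives elements of $\cP$ whose traces are $w_{ii}+w_{jj}+2w_{ij}$ and $w_{ii}$, respectively. Hence we can compute $\Omega_{ij}\in\cP$, independent of $\tau$, such that
\begin{equation}
\tau(\Omega_{ij})=w_{ij}\quad\text{whenever }\tau(Z_1)=0 .
\end{equation}

Since $K=\sum_iE_i$, there are rational combinations $Z_2$ and $G_0$ of the $\Omega_{ij}$ such that, whenever $\tau(Z_1)=0$,
\begin{align}
\tau(Z_2)&=\sum_s\tau\Big[\Big(q\sum_cE_{(s,c)}-K\Big)^2\Big]\ge0,\\
\tau(G_0)&=2N\Big[q^2\sum_{ij}g_{ij}w_{ij}-\tfrac12\tau(K^2)\Big].
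\end{align}

(a) Take the measurements $R_i$ of Theorem~\ref{thm:mip} and the isometry $J:\C^d\to\C^d\otimes\C^N$ given by $J\psi=q^{-1/2}\sum_iR_i\psi\otimes\ket{i}$. Put
\begin{equation*}
h_1=\eye\otimes\sum_i\nu_i\kb{i}{i},\qquad h_2=h_1^2,\qquad h_3=JJ^*/3 .
\end{equation*}
Then $E_i=JR_iJ^*/q$, so $Z_1$ and $Z_2$ have trace zero. Moreover $\ntr K=1/N$ and $q^2w_{ij}=\ntr(R_iR_j)/N$. Thus $\ntr G_0(h)=1$.

(b) Let $\tau$ be sound, with $\tau(Z_1)=\tau(Z_2)=0$. In the GNS representation, $q\sum_cE_{(s,c)}=K\le\eye$ for every $s$. Lift $K$ and $qE_i$ to positive elements $D$ and $\tilde T_i$ of $\fT$. With $f(z)=\max(1,z)^{-1/2}$, put
\begin{equation*}
f_s=f\Big(\sum_c\tilde T_{(s,c)}\Big),\qquad T_{(s,c)}=f_s\tilde T_{(s,c)}f_s .
\end{equation*}
These elements still lift $qE_i$, and they satisfy $\sum_cT_{(s,c)}\le\eye$ in $\fT$. Equation~\eqref{eq:sound} now says that $\tau(G_0)\le0$.

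Apply the penalty principle on the sound states with $\tau(Z_1)=0$ to choose $\lambda_2$. Then apply it on all sound states to choose $\lambda_1$.
\end{proof}

\subsection{Relationship with two ternary measurements}

It remains to place three arbitrary operators inside the device at $B$, in such a way that the spectra of their linear combinations stay accessible.

\begin{lemma}
\label{lem:embed}
Let $\cO\in\{\C^3,M_2\}$. From $G\in\cP$ one can compute spectral elements $F$ and $Z\ge0$ of $\fB$ with the following properties.
\begin{enumerate}
\item[(a)] For all matrices $0\le h_1,h_2,h_3\le\eye/3$, some finite-dimensional representation $\pi$ has $\pi(Z)=0$ and $\ntr\pi(F)\ge\ntr G(h)-\delta$.
\item[(b)] There are $\kappa\in\{1,5\}$ and a $*$-homomorphism $\theta:\fT\to\fB$, not necessarily unital, such that $\tau(F)\le\kappa\,\tau(\theta(G))+\delta$ for every tracial state with $\tau(Z)=0$.
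\end{enumerate}
\end{lemma}

We prove the trit case here and the qubit case in Sec.~\ref{sec:steering}. Compressing one ternary measurement to an outcome of the other gives only two independent operators. The third will come from a Schur complement.

\begin{proof}[Proof for $\cO=\C^3$]
Let $P_1,P_2,P_3$ and $Q_1,Q_2,Q_3$ be the two projective measurements that generate $\fB$. Put $Q_-=Q_1-Q_3$, $C=P_1Q_-P_2$ and
\begin{equation}
\hat H_1=P_1Q_-P_1,\qquad \hat H_2=P_1Q_2P_1,\qquad \hat H_3=CC^* .
\end{equation}
These are self-adjoint contractions in $P_1\fB P_1$. Define $\theta$ by $\theta(\eye)=P_1$ and $\theta(H_j)=\hat H_j$. Let
\begin{equation}
Z=(P_2Q_2P_2)^2+(P_2Q_-P_2)^2,
\end{equation}
which is spectral by Eq.~\eqref{eq:compress}.

Suppose $\tau(Z)=0$. In the GNS representation, $Q_2P_2=0$ and $P_2Q_-P_2=0$. The compression of $\alpha_1Q_-+\alpha_2Q_2+\gamma P_2$ to $P_1+P_2$ then has the block form
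\begin{equation}
Y=\begin{pmatrix}\alpha_1\hat H_1+\alpha_2\hat H_2&\alpha_1C\\ \alpha_1C^*&\gamma\end{pmatrix}.
\end{equation}
By Eq.~\eqref{eq:compress}, each coefficient of the polynomial $\tau(Y^k)$ in $\alpha_1,\alpha_2,\gamma$ is the trace of a spectral element that we can compute.

Treat $\alpha_1,\alpha_2,\gamma$ as formal variables. Block elimination gives
\begin{equation}
\eye-Y=\Big(\eye-\frac{\alpha_1C}{1-\gamma}\Big)
\Big(\eye-\alpha_1\hat H_1-\alpha_2\hat H_2-\frac{\alpha_1^2\hat H_3}{1-\gamma}-\gamma P_2\Big)
\Big(\eye-\frac{\alpha_1C^*}{1-\gamma}\Big).
\end{equation}
On formal power series $U$ with constant term $\eye$, the map $U\mapsto\tau(\log U)$ turns products into sums, because $\partial\,\tau(\log U)=\tau(U^{-1}\partial U)$ for each partial derivative. The two outer factors contribute nothing, since $C^2=0$ and $\tau(C)=0$. Therefore
\begin{equation}
\label{eq:schur}
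\sum_{k\ge1}\frac{\tau(Y^k)}{k}=-\tau(P_2)\log(1-\gamma)
+\sum_{k\ge1}\frac1k\,\tau\Big[\Big(\alpha_1\hat H_1+\alpha_2\hat H_2+\frac{\alpha_1^2}{1-\gamma}\hat H_3\Big)^k\Big].
\end{equation}

Define numbers $\mu_{k_1k_2k_3}$ by
\begin{equation*}
\sum_{k\ge1}\frac1k\,\tau[(z\cdot\hat H)^k]=\sum\mu_{k_1k_2k_3}z_1^{k_1}z_2^{k_2}z_3^{k_3}.
\end{equation*}
For $(e,k_2)\ne(0,0)$, the coefficient of $\alpha_1^{e}\alpha_2^{k_2}$ on the right of Eq.~\eqref{eq:schur} is
\begin{equation*}
\sum_{0\le k_3\le e/2}\mu_{e-2k_3,\,k_2,\,k_3}\,(1-\gamma)^{-k_3}.
\end{equation*}
This is a polynomial of degree at most $e/2$ in $(1-\gamma)^{-1}=1+\gamma+\cdots$. Its coefficients are fixed rational linear combinations of its Taylor coefficients in $\gamma$ up to that order. So every $\mu_{k_1k_2k_3}$ is the trace of a computable spectral element that does not depend on $\tau$. The same holds for $\tau(\theta(\eye))=\tau(P_1)$. We can thus compute a spectral $F$ with
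\begin{equation}
\label{eq:five}
\tau(F)=5\,\tau(\theta(G))\quad\text{whenever }\tau(Z)=0 .
\end{equation}
This proves (b).

For (a), let the $h_j$ act on $\C^d$. The matrices
\begin{equation*}
T_3=\tfrac12(\eye-h_1-h_2-h_3),\qquad T_1=T_3+h_1,\qquad T_2=h_2,\qquad T_4=h_3
\end{equation*}
form a POVM. Let $J\psi=\sum_{b=1}^4T_b^{1/2}\psi\otimes\ket{b}$, an isometry into $\C^d\otimes\C^5$, and let $\ket{\pm}=(\ket4\pm\ket5)/\sqrt2$. Define $\pi$ by
\begin{align*}
P_1&=JJ^*,& P_2&=\eye\otimes\kb55,& P_3&=\eye-P_1-P_2,\\
Q_1&=\eye\otimes(\kb11+\kb++),& Q_2&=\eye\otimes\kb22,& Q_3&=\eye\otimes(\kb33+\kb--).
\end{align*}
Then $Q_-=\eye\otimes(\kb11-\kb33+\kb45+\kb54)$. It follows that $\pi(Z)=0$ and $\pi(\hat H_j)=Jh_jJ^*$. Since $\ntr P_1=1/5$, Eq.~\eqref{eq:five} gives $\ntr\pi(F)=\ntr G(h)$.
\end{proof}

\subsection{Completing the reduction}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
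Given $\lambda_1,\lambda_2$, take $G$ from Proposition~\ref{prop:three}, and then $F,Z$ from Lemma~\ref{lem:embed}. By Lemma~\ref{lem:cone}, compute
\begin{equation*}
\Phi=L_0+\sum_x|L_x|\quad\text{with}\quad\|\Phi-(F-\lambda_3Z)\|\le\delta .
\end{equation*}
By Lemma~\ref{lem:value}, there is a hybrid functional $I_{\TM,\lambda}$ whose quantum bound is the supremum over $\pi,\rho$ of
\begin{equation}
\label{eq:final}
\tr[\rho\,\pi(L_0)]+\sum_x\|\sqrt\rho\,\pi(L_x)\sqrt\rho\|_1
-\lambda_4\sum_{S\in\Sigma}\big(1-\|\sqrt\rho\,\pi(S)\sqrt\rho\|_1\big).
\end{equation}

Suppose $\TM$ halts. Take the matrices of Proposition~\ref{prop:three}(a), the representation of Lemma~\ref{lem:embed}(a), and $\rho$ maximally mixed. The last sum vanishes, and expression \eqref{eq:final} equals $\ntr\pi(\Phi)\ge1-2\delta=9/10$.

Suppose $\TM$ does not halt, and choose $\lambda_1,\lambda_2$ as in Proposition~\ref{prop:three}(b). Let $\tau$ be a sound tracial state on $\fB$. The functional $\tau\circ\theta$ is positive and tracial, has norm at most one, and inherits Eq.~\eqref{eq:sound}. It is therefore zero or a multiple, by a factor at most one, of a sound tracial state on $\fT$. Hence $\tau(\theta(G))\le\delta$, and so $\tau(F)\le6\delta$ whenever $\tau(Z)=0$. By the penalty principle, we can choose $\lambda_3$ so that $\tau(F-\lambda_3Z)<7\delta$ for all sound $\tau$. Then
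\begin{equation}
\label{eq:eight}
\tau(\Phi)<8\delta\quad\text{for every sound tracial state on }\fB .
\end{equation}

Assume that for every $\lambda_4=k$ some pair $\pi_k,\rho_k$ makes expression \eqref{eq:final} larger than $8\delta$. By Eq.~\eqref{eq:abs}, its first two parts sum to at most $\tr[\rho_k\pi_k(\Phi)]$, and each term of the last sum is non-negative. So $\tr[\rho_k\pi_k(\Phi)]>8\delta$, and the last sum is at most $\|\Phi\|/k$. Equation~\eqref{eq:comm} and Lemma~\ref{lem:limit} now give a sound tracial state with $\tau(\Phi)\ge8\delta$, contradicting Eq.~\eqref{eq:eight}. Hence $\beta(I_{\TM,\lambda})\le8\delta=2/5$ for some $\lambda_4$.
\end{proof}

\section{Instrumental steering of a qubit}
\label{sec:steering}

We now let $B$ be a trusted qubit, produced by one of two unknown channels according to the bit received from $A$. This is the causal structure of remote state preparation \cite{nery2018,poderini2024}. The three operators will be the components of a small operator-valued rotation that relates the two channels.

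\begin{proof}[Proof of Lemma~\ref{lem:embed} for $\cO=M_2$]
Let $\Gamma_j$ and $\Gamma'_j$, $j=1,2,3$, be the two copies of the Pauli matrices in $\fB$, and let $\Gamma_0=\eye$. Every element of $\fB$ has a unique expansion $\sum_{i=0}^3\Gamma_iy_i$ in which the $y_i$ commute with all the $\Gamma_j$. In any representation, each $y_i$ has norm at most that of the element. For a rational $\varepsilon\in(0,1)$, to be fixed below, write
\begin{equation}
\Delta_j=\Gamma'_j-\Gamma_j=\varepsilon\sum_{i=0}^3\Gamma_iy_{ij},\qquad
Z=\sum_{j=1}^3(|\Delta_j|-\varepsilon)_+ .
\end{equation}
The $y_{ij}$ are self-adjoint, and $Z$ is spectral. Put $\mathbf y=(y_{23},y_{31},y_{12})$. Let $\theta$ be the unital homomorphism that sends $H_k$ to the $k$th component of $\mathbf y$, truncated to $[-1,1]$ by functional calculus.

Suppose $\tau(Z)=0$, and work in the GNS representation. There $\|\Delta_j\|\le\varepsilon$ and $\|y_{ij}\|\le1$, so the truncation has no effect. Both Pauli triples obey the same anticommutation relations. For $i,j\ge1$, this gives
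\begin{equation}
2\varepsilon\,(y_{ij}+y_{ji}+\Gamma_iy_{0j}+\Gamma_jy_{0i})
=\{\Gamma_i,\Delta_j\}+\{\Gamma_j,\Delta_i\}=-\{\Delta_i,\Delta_j\}.
\end{equation}
The right side has norm at most $2\varepsilon^2$. Taking components, we find
\begin{equation}
\label{eq:antisym}
\|y_{ij}+y_{ji}\|\le\varepsilon,\qquad\|y_{0j}\|\le\varepsilon .
\end{equation}

Given $\alpha\in\mathbb{Q}^3$, choose an algebraic unit vector $\mathbf u\perp\alpha$ and put $\mathbf v=\alpha\times\mathbf u$, so that $\mathbf u\times\mathbf v=\alpha$. The projection $P=(\eye+\mathbf u\cdot\Gamma)/2$ lies in $\cL$ and satisfies $P\Gamma_iP=u_iP$. Hence
\begin{equation}
\varepsilon^{-1}P(\mathbf v\cdot\Delta)P=Py_\alpha,\qquad
y_\alpha=\sum_{j=1}^3v_j\Big(y_{0j}+\sum_{i=1}^3u_iy_{ij}\Big).
\end{equation}
By Eq.~\eqref{eq:antisym},
\begin{equation*}
\|y_\alpha-\alpha\cdot\mathbf y\|\le\varepsilon\|\mathbf v\|_1(1+\|\mathbf u\|_1)\le5\varepsilon|\alpha| .
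\end{equation*}
If $y$ commutes with all the $\Gamma_j$, then $\tau(\Gamma_iy)=0$ for $i\ge1$, as one sees by conjugating with another Pauli matrix. Thus, for $k\ge1$,
\begin{equation}
\label{eq:qubit}
2\,\tau\big[(\varepsilon^{-1}P(\mathbf v\cdot\Delta)P)^k\big]=\tau(y_\alpha^k)=\tau[(\alpha\cdot\mathbf y)^k]+O(\varepsilon),
\end{equation}
with a constant that is computable from $\alpha$ and $k$.

Replace each nonconstant power $(\alpha\cdot H)^k$ in $G$ by $2(\varepsilon^{-1}P(\mathbf v\cdot\Delta)P)^k$, and call the result $F$. It is spectral by Eq.~\eqref{eq:compress}. By Eq.~\eqref{eq:qubit}, $|\tau(F)-\tau(\theta(G))|\le c_G\varepsilon$ whenever $\tau(Z)=0$, where $c_G$ is computable from $G$.

For (a), represent $\Gamma_j$ by the Pauli matrices on the first factor of $\C^2\otimes\C^d$. Put
\begin{equation*}
\Theta=\sum_k\Gamma_k\otimes h_k,\qquad \Gamma'_j=e^{\mathrm{i}\varepsilon\Theta/2}\,\Gamma_j\,e^{-\mathrm{i}\varepsilon\Theta/2}.
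\end{equation*}
Since $\|\Theta\|\le1$, we have $\|\Delta_j\|\le\varepsilon$, and so $\pi(Z)=0$. With $\epsilon_{ijk}$ the Levi-Civita symbol, Taylor's formula gives
\begin{equation*}
\Big\|\Delta_j-\varepsilon\sum_{i,k}\epsilon_{ijk}\,\Gamma_i\otimes h_k\Big\|\le\varepsilon^2/2 .
\end{equation*}
The $k$th component of $\mathbf y$ is therefore within $\varepsilon/2$ of $\eye\otimes h_k$. It follows that $|\ntr\pi(F)-\ntr G(h)|\le c'_G\varepsilon$, with $c'_G$ computable from $G$. Choosing $\varepsilon$ so that $\max(c_G,c'_G)\,\varepsilon\le\delta$ proves (a) and (b), with $\kappa=1$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Steering with a binary instrument}

A trusted qubit also differs from a classical outcome when the instrument is as small as possible. Observational data are classical if
\begin{equation}
\sigma_{a|x}=\sum_\lambda p(\lambda)\,p(a|x,\lambda)\,\rho_{a,\lambda}
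\end{equation}
for a classical latent variable $\lambda$ and states $\rho_{a,\lambda}$. Quantum violations are known for $l\ge3$ \cite{nery2018}. For $l=2$, Ref.~\cite{poderini2024} found a violation using interventions and noted that none was known without them. An argument in the style of Hardy \cite{hardy1993} provides one.

\begin{prop}
Let $l=m=2$. Observational data are classical if and only if, for each $a$, there is a matrix $\omega$ with
\begin{equation}
0\le\omega\le\sigma_{a|0},\qquad\omega\le\sigma_{a|1},\qquad\tr\omega\ge\tr\sigma_{a|0}+\tr\sigma_{a|1}-1 .
\end{equation}
A two-qubit quantum model violates this condition.
\end{prop}

\begin{proof}
In a classical model we may take the response of $A$ to be deterministic. The values of $\lambda$ that give $a$ at both settings have total probability at least $\tr\sigma_{a|0}+\tr\sigma_{a|1}-1$. Their contribution is a suitable $\omega$.

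Conversely, relabel $a$ so that $t=\tr\sigma_{0|0}+\tr\sigma_{0|1}-1\ge0$, and scale the matrix $\omega$ for $a=0$ down to trace $t$. Use the three responses $(a_{x=0},a_{x=1})=(0,0),(0,1),(1,0)$, with weights $t$, $\tr\sigma_{1|1}$ and $\tr\sigma_{1|0}$. For $a=0$, assign them the subnormalized states $\omega$, $\sigma_{0|0}-\omega$ and $\sigma_{0|1}-\omega$. For $a=1$, assign $\sigma_{1|1}$ and $\sigma_{1|0}$ to the last two. The traces match the weights, and the data are reproduced.

For the violation, take the state $(\sqrt3\ket{00}+\ket{11})/2$ and identity channels. Let $M_{0|x}$ project onto $(\sqrt3\ket0+(-1)^x\ket1)/2$. Then $\sigma_{0|x}=\kb{\psi_x}{\psi_x}$ with $\ket{\psi_x}=(3\ket0+(-1)^x\ket1)/4$. These rank-one matrices have different ranges, which forces $\omega=0$. Each has trace $5/8$, so the condition would require $\tr\omega\ge1/4$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

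For a binary treatment and an unrestricted instrument, Theorem~\ref{thm:main} determines exactly when quantum bounds can be computed. The binary outcome, for which Ref.~\cite{poderini2024} characterized the classical polytope, is the only nontrivial computable case. With a trit, the classical bound is still a maximum over the nine deterministic responses of $B$, but no algorithm approximates the quantum bound. Semidefinite hierarchies remain valid as upper bounds, although they cannot always be tight.

Proposition~\ref{prop:three} may be useful outside causal inference. For two Hermitian matrices, the possible spectra of all linear combinations are described by the Helton--Vinnikov theorem \cite{helton2007}. For three, the same spectral information is rich enough to encode the halting problem.

The result has limits. Our inequalities have very many settings and large coefficients, and the proof says nothing about any fixed value of $l$. It would be interesting to find a small explicit inequality as in Corollary~\ref{cor}(i). We also leave open the case of a binary outcome with a fixed number $m\ge3$ of treatments. There, a binary choice at $A$ involves only two of the measurements at $B$, so the argument above does not apply.

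\appendix

\section{Proof of Lemma~\ref{lem:compress}}
\label{app:compress}

Write $Y=\sum_{\zeta\in\Xi}\zeta\,\Pi_\zeta$. For every polynomial $\varphi$, the coefficient of $t^k$ in $\varphi(Y+tY')$ is
\begin{equation}
\label{eq:dk}
\sum_{\zeta_0,\dots,\zeta_k\in\Xi}\varphi[\zeta_0,\dots,\zeta_k]\;\Pi_{\zeta_0}Y'\Pi_{\zeta_1}\cdots Y'\Pi_{\zeta_k},
\end{equation}
where the brackets denote the divided difference. This is the polynomial case of the Daleckii--Krein formula \cite{bhatia1997}. For $\varphi(z)=z^e$ it follows by expanding the power, because the divided difference is then the complete symmetric polynomial of degree $e-k$. The divided difference is also the coefficient of $z^k$ in the remainder of $\varphi$ modulo $\prod_{i=0}^k(z-\zeta_i)$.

By Hermite interpolation, choose a rational $\varphi$ that is divisible by $(z-\zeta)^{k+1}$ for each $\zeta\in\Xi\setminus\{\xi\}$, and congruent to $(z-\xi)^k$ modulo $(z-\xi)^{k+1}$. If some $\zeta_i\ne\xi$, then $\prod_i(z-\zeta_i)$ divides $\varphi$, and the divided difference is $0$. If all $\zeta_i=\xi$, it is $1$. So expression \eqref{eq:dk} equals $(\Pi_\xi Y'\Pi_\xi)^k$. \qed

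\section{Binary outcomes}
\label{app:jordan}

We prove Theorem~\ref{thm:main}(a) by the argument of Ref.~\cite{masanes2006}. After dilation, the two binary measurements at $B$ are given by two projections. By Jordan's lemma, these are simultaneously block diagonal, with blocks of size at most two. Dephasing the source between the blocks does not change the data. Every model is therefore a mixture of models in which $B$ holds a qubit and the state is pure. In each of these, the measurements at $A$ can be compressed to the support of its reduced state, which has dimension at most two.

Hence $\beta(I)$ is the maximum of a rational polynomial over a compact semialgebraic set, that of two-qubit states and qubit effects. By quantifier elimination over the reals, it is an algebraic number computable from $I$. \qed

\end{document}
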